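# The Critical Discount Factor of Improvement-Weighted Exploration with Bounded Uncertainty Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of candidate models gives upper and lower bounds on the optimal Q-function. The BUMEX method of van Hulst, Heemels and Antunes explores by sampling actions in proportion to their probability of improvement or expected improvement under these bounds. We ask how fast such an agent learns, and find a phase transition in the discount factor $\gamma$. With $m$ actions and deterministic dynamics, expected improvement has total regret at most linear in the number of states if $\gamma<2/(1+\sqrt m)$, and worst-case exponential total regret if $\gamma>2/(1+\sqrt m)$. For probability of improvement the threshold is $1/m$. We determine the exact sample-complexity exponent for every moment of the improvement and every discount factor, under both deterministic and stochastic dynamics. These results follow from a two-sided criterion for general scale-free sampling rules. Finally, a moment of order $1/(1-\gamma)$ is necessary and sufficient for efficient exploration. We find the sharp constant and obtain near-minimax regret for sparse transitions.

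## I. INTRODUCTION

Prior knowledge in reinforcement learning (RL) often takes the form of intervals for rewards and transition probabilities, that is, a bounded-parameter Markov decision process (BMDP) [2]. Optimizing over these intervals brackets every optimal Q-value. BUMEX [1] discards actions that the brackets rule out and samples the others with weights borrowed from Bayesian optimization. The results of [1] concern convergence, and its sample complexity is left open.

The weights measure the promise of a single action, but the uncertainty behind that promise may lie many steps away. We therefore ask: *which improvement weights carry the agent to the source of its uncertainty, and how long does this take?*

The answer depends on the gap between the upper and lower value at the current state. Following a known transition multiplies this gap by $w/\gamma$, where $w$ is the relative width of the sampled action's interval. Discounting thus pushes the agent toward uncertain states, while sampling narrow intervals pushes it away. We show that one moment of $w$ decides which effect wins.

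The question connects heuristic search with provably efficient RL. In heuristic search, the expected-improvement weight already appears in the AEMS1 heuristic, which has a completeness guarantee [3]. Higher improvement moments come from [4]. Tracking the gap along optimistic actions is the idea behind [5], and the exponent $\log m/\log(1/\gamma)$ is familiar from uniform planning [6].

In RL, optimistic action selection attains near-minimax regret [7], [8]. Among methods that eliminate actions [9], playing the widest surviving interval is efficient [11]. Myopic exploration is studied in [12]. The closest result is due to Lykouris et al. [10], who show that uniform sampling among surviving actions can have regret exponential in the episode length. To our knowledge, the boundary between efficient and inefficient sampling rules has not been located, and no exact rate is known for improvement weights.

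We make three contributions.

- We give a criterion, with matching upper and lower bounds, for sampling rules that depend on the normalized Q-intervals (Theorems 3 and 4).
- We compute the exact exploration exponent of every improvement moment (Theorem 6). We also show that, as $\gamma\to1$, no fixed continuous rule beats uniform sampling to leading order (Proposition 7).
- We find the critical moment order and prove a regret bound above it (Proposition 8 and Theorem 9).

Section II sets up the problem. Section III proves and evaluates the criterion. Section IV gives an efficient weighting, Section V gives numerical values, and Section VI concludes.

## II. PROBLEM FORMULATION

We consider an MDP with the following data.

- **States and actions:** finite sets $\mathcal X$ and $\mathcal U$, with $m=|\mathcal U|\ge2$ and $N=m|\mathcal X|$.
- **Transitions:** a tensor $M$. We write $MV(x,u)=\sum_{x'}M(x,u,x')V(x')$.
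- **Rewards:** a deterministic function $g$ with values in $[0,1]$.
- **Discount:** $\gamma\in(0,1)$, with $H=1/(1-\gamma)$.

A model set consists of reward intervals $[\underline g,\bar g]\subseteq[0,1]$ and a nonempty set $\mathcal P$ of transition tensors defined by entrywise intervals. Its Q-bounds solve

$$
\bar Q=\bar g+\gamma\max_{M'\in\mathcal P}M'\bar V,\qquad
\underline Q=\underline g+\gamma\min_{M'\in\mathcal P}M'\underline V, \tag{1}
$$

where $\bar V=\max_u\bar Q$ and $\underline V=\max_u\underline Q$. Both operators are monotone contractions. Hence the solutions are unique, lie in $[0,H]$, and tighten when the set shrinks. They enclose $Q^*$ when the set contains the true model [1], [2].

The agent follows one trajectory $(x_k,u_k)$. Let $\mathcal F_k$ be its history up to $x_k$. A subscript $k$ marks the bounds at time $k$, and $W_k=\bar V_k-\underline V_k$ is the *gap*.

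**Assumption 1.** The initial set contains the true model. Every observed reward replaces its interval, and transitions are updated by one of two schemes.

- **(D)** Each state-action pair has tight transition bounds or is known to be deterministic. Its transition is recorded at the first visit. This is the finite-time setting of [1].
- **(S)** The initial set allows at most $K\le|\mathcal X|$ successors per pair. After the $T$th visit to a pair, each of its intervals is intersected with
$$
\{q:|\sqrt q-\sqrt{\hat q}|\le\eta_T\},\qquad \eta_T^2=\log(4KNT^2/\delta)/T,
$$
where $\hat q$ is the empirical frequency and $\delta\in(0,1)$. An update that would empty the model set is skipped.

In (D), set $\tau=\infty$. In (S), let $\tau$ be the first time a confidence interval misses the true probability $q$. The Chernoff bound $\Pr(T\,\mathrm{kl}(\hat q,q)\ge\iota)\le2e^{-\iota}$, the inequality $\mathrm{kl}(\hat q,q)\ge(\sqrt{\hat q}-\sqrt q)^2$, and a union bound give $\Pr(\tau<\infty)\le\delta$.

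At a state with gap $W>0$, normalize the intervals by

$$
l_u=\frac{\underline Q(x,u)-\underline V(x)}{W},\qquad
h_u=\frac{\bar Q(x,u)-\underline V(x)}{W},\qquad w_u=h_u-l_u .
$$

A *profile* is any family $z=([l_u,h_u])_u$ with $\max_ul_u=0$ and $\max_uh_u=1$. In particular, $h_u\le w_u$. A *rule* is a measurable map $\rho$ from profiles to distributions on $\mathcal U$ with $\rho_u(z)=0$ whenever $h_u<0$. The agent samples from $\rho(z)$. If $W=0$, it plays an action maximizing $\underline Q$.

For a Q-value distributed uniformly on its interval, the $p$th moment of the improvement over $\underline V$ is proportional to

$$
\beta_u=h_u^{p+1}/w_u\ \text{ if }h_u>0,\qquad \beta_u=0\ \text{ otherwise}. \tag{2}
$$

The *moment rule* of order $p\ge0$ is $\rho_u=\beta_u/\sum_v\beta_v$. It is continuous at every profile with positive widths. The orders $p=0$ and $p=1$ are the probability-of-improvement and expected-improvement policies of [1], with pruning weight $\zeta=0$ as in its experiments. The special weight that [1] gives to certified actions changes nothing: if $W>0$, a certified action is the only one with $h_u>0$.

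Let $\Delta_k=V^*(x_k)-Q^*(x_k,u_k)$. Step $k$ is an *$\varepsilon$-mistake* if $\Delta_k\ge\varepsilon$, and the *regret* is $R(n)=\mathbb E\sum_{k<n}\Delta_k$.

Fix $m$, $\gamma$ and $\delta\le1/4$. The *exploration exponent* of a rule is the infimum of those $s>0$ for which the expected number of $\varepsilon$-mistakes before $\tau$ is at most $\mathrm{poly}(N)\,\varepsilon^{-s}$, uniformly over instances and $\varepsilon\in(0,1)$. Our problem is to compute it.

## III. PROPOSED ANALYSIS

### A. General Framework

For $s>0$, define the *critical discount* $\gamma_s$ of a rule by

$$
\Lambda_s(z)=\sum_u\rho_u(z)\,w_u^s,\qquad \gamma_s=\inf_z\Lambda_s(z)^{1/s}. \tag{3}
$$

This number depends only on the rule. Taking all intervals equal to $[0,1]$ shows that $\gamma_s\le1$.

Fix $n$. For a random sequence $f$, write

$$
\langle f\rangle=\mathbb E\sum_{k<\min(n,\tau)}f_k,\qquad \|f\|_s=\langle|f|^s\rangle^{1/s}.
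$$

Since $\{k<\tau\}\in\mathcal F_k$, each term may be conditioned on $\mathcal F_k$ or on $(\mathcal F_k,u_k)$. Inside these brackets, $W$ and $W^+$ denote the sequences $W_k(x_k)$ and $W_k(x_{k+1})$. Evaluating at $(x_k,u_k)$, put

$$
d_k=\bar Q_k-\underline Q_k,\qquad b_k=d_k-\gamma MW_k .
$$

Thus $b_k$ is the part of the sampled width that arises at the visited pair itself. For $k<\tau$, it is a sum of two nonnegative terms:

$$
b_k=(\bar Q_k-g-\gamma M\bar V_k)+(g+\gamma M\underline V_k-\underline Q_k)\le H. \tag{4}
$$

Let $\sigma_k(V)$ be the standard deviation of $V$ under $M(x_k,u_k,\cdot)$.

**Lemma 2.**

(a) If $f_0\ge\dots\ge f_{J-1}$ map $\mathcal X$ into $[0,B]$, then
$$
\sum_{k<J}f_k(x_{k+1})\le\sum_{k<J}f_k(x_k)+B|\mathcal X|.
$$

(b) Let $k<\tau$, and suppose $(x_k,u_k)$ has been visited $T\ge1$ times before. In (D), $b_k=0$. In (S),
$$
b_k\le4H\sqrt K\eta_T,\qquad
b_k\le4\sqrt K\eta_T\big(\sigma_k(\bar V_k)+\sigma_k(\underline V_k)\big)+8KH\eta_T^2 .
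$$

*Proof.* (a) Put $f_J=0$. The sum $\sum_{k<J}(f_k-f_{k+1})(x_{k+1})$ is at most $\sum_xf_0(x)$. The remaining sum $\sum_{k<J}f_{k+1}(x_{k+1})$ is at most $\sum_{k<J}f_k(x_k)$.

(b) The reward of the pair is known, and in (D) so is its transition. In (S), every admissible row $M'$ satisfies $|\sqrt{M'}-\sqrt M|\le2\eta_T$ entrywise. Therefore
$$
|M'-M|\le2\eta_T(\sqrt{M'}+\sqrt M)\le4\eta_T\sqrt M+4\eta_T^2 .
$$
Let $V$ take values in $[0,H]$. The first inequality bounds the $\ell_1$ distance of the rows by $4\sqrt K\eta_T$, so $|(M'-M)V|\le2H\sqrt K\eta_T$. Centering $V$ at $MV$ and applying Cauchy–Schwarz to the second gives
$$
|(M'-M)V|\le4\sqrt K\eta_T\sigma_k(V)+4KH\eta_T^2 .
$$
Apply these bounds to both terms of (4). ∎

We first bound the losses below the critical discount.

**Theorem 3.** Let $s\ge1$ and $\gamma<\gamma_s$, and put $Z=\|b\|_s+H|\mathcal X|^{1/s}$. Then

$$
\|W\|_s\le\frac{Z}{\gamma_s-\gamma},\qquad \|\Delta\|_s\le\frac{2Z}{\gamma_s-\gamma}.
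$$

*Proof.* By (3), $\mathbb E[d_k^s\mid\mathcal F_k]\ge\gamma_s^sW_k(x_k)^s$. Lemma 2(a), applied to $W_k^s$, gives
$$
\|W^+\|_s\le\|W\|_s+H|\mathcal X|^{1/s}. \tag{5}
$$
The inequalities of Minkowski and Jensen now yield
$$
\gamma_s\|W\|_s\le\|d\|_s\le\|b\|_s+\gamma\|W^+\|_s\le Z+\gamma\|W\|_s .
$$
This proves the first bound, and also $\|d\|_s\le\gamma_sZ/(\gamma_s-\gamma)$. Every sampled action satisfies $\bar Q_k\ge\underline V_k$. For $k<\tau$, it follows that
$$
\Delta_k\le\bar V_k(x_k)-\underline Q_k(x_k,u_k)\le W_k(x_k)+d_k .
$$
This proves the second bound. ∎

Conversely, any single unfavorable profile can be repeated at every scale.

**Theorem 4.** Let $s>0$. Suppose $\rho$ is continuous at a profile $z$ with $\Lambda_s(z)<\gamma^s$. Then there are $c,C>0$ such that, for all small $\varepsilon$, some BMDP with $O(\log(1/\varepsilon))$ states and known deterministic transitions has the following property. With probability at least $1/2$, at least $c\varepsilon^{-s}$ of the first $C\varepsilon^{-s}$ steps are $\varepsilon$-mistakes.

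In particular, this holds for every continuous rule with $\gamma>\gamma_s$.

*Proof.* **Rounding.** Let $\theta=\gamma^{1/q}$ for a large integer $q$. Replace each $w_u$ by the smallest integer power of $\theta$ that is at least $\max(w_u,1/q)$. If $l_u=0$, keep the lower endpoint fixed. Otherwise, keep the upper endpoint fixed.

Intervals with $l_u=0$ have width at most $1=\theta^0$, so the result is again a profile. It tends to $z$ as $q\to\infty$. We may therefore assume that $w_u=\gamma\theta^{j_u}$ for integers $j_u$, and that
$$
\mu:=\sum_u\rho_u(z)\theta^{sj_u}=\Lambda_s(z)/\gamma^s<1 .
$$

**Construction.** Let $\kappa=\max(q,\max_u|j_u|)$ and $L\ge\kappa$. The states are a zero-reward absorbing state and the integers $1-\kappa,\dots,L+\kappa$.

- At a *top* state $i\le0$, every action leads to the absorbing state. Its reward interval is $[0,\theta^i]$, and its true reward is $\theta^i$.
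- At a *ladder* state $1\le i\le L$, action $u$ has known reward $l_u\theta^i$ and leads to $i+j_u$.
- At a *floor* state $i>L$, every action has known reward $0$ and leads to $i-q$.

Substitution in (1) gives $\underline V(i)=0$ and $\bar V(i)=\theta^i$. Indeed, on the ladder,
$$
\underline Q(i,u)=l_u\theta^i,\qquad \bar Q(i,u)=l_u\theta^i+\gamma\theta^{i+j_u}=h_u\theta^i .
$$
So every ladder state has profile $z$. Moreover, $Q^*=\bar Q$, and the model set does not change before the top is reached.

All reward intervals lie in an interval whose length $A$ does not depend on $L$. Mapping it affinely onto $[0,1]$ preserves the profiles and divides every $\Delta_k$ by $A$.

**Trajectory.** Start at $L$. An *attempt* is a maximal stay on the ladder. It succeeds if it ends at the top. Every attempt starts at a state $i>L-q$.

During an attempt, each step multiplies $Y=\theta^{si}$ by $\mu$ in conditional expectation. Initially $Y\le y:=\gamma^{-s}\theta^{sL}$, whereas $Y\ge1$ at the top. As in Lundberg's ruin inequality, optional stopping bounds the conditional success probability by $y$.

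On the ladder, $Y\ge\theta^{sL}$. Hence an attempt is still running after $t$ steps with probability at most $\gamma^{-s}\mu^t$. An attempt together with the subsequent floor visit therefore has mean duration at most $C_0=\gamma^{-s}/(1-\mu)+\kappa$.

A failed attempt ends with an action having $j_u>0$, so $h_u\le w_u<\gamma$. This action has $\Delta_k\ge(1-\gamma)\theta^L/A$. Choose the largest $L$ for which this lower bound is at least $\varepsilon$. Then $L=\Theta(\log(1/\varepsilon))$ and $y=\Theta(\varepsilon^s)$.

Let $J=\lfloor1/(4y)\rfloor$. With probability at least $3/4$, the first $J$ attempts all fail. By Markov's inequality, with probability at least $3/4$, those that occur take at most $4C_0J$ steps in total. On the intersection of these events, the agent makes at least $J$ $\varepsilon$-mistakes within $4C_0J$ steps. ∎

### B. Improvement Weights

For moment rules, the infimum in (3) can be evaluated. Put

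$$
c_{p,s}=\sup_{0<y<1}y^p(1-y^s)=\frac{s}{p+s}\Big(\frac{p}{p+s}\Big)^{p/s},\qquad c_{0,s}=1 .
$$

For $0<r\le1$, let $z_r=([0,1],[0,r],\dots,[0,r])$.

**Proposition 5.** For the moment rule of order $p$ and $s\ge1$, the number $\gamma_s$ is the unique root in $(0,1)$ of

$$
F_s(t)=1-t^s-(m-1)\,c_{p,s}\,t^{p+s}. \tag{6}
$$

On $[1,\infty)$, the function $s\mapsto\gamma_s$ is continuous, strictly increasing, and tends to $1$. For $0<s<1$, we have $\gamma_s=0$. In all cases, profiles with positive widths approach the infimum.

*Proof.* Let $s\ge1$, and let $t$ be the root of the strictly decreasing function $F_s$. In any profile, choose an action with $h_u=1$. It has $w_u\ge1$, so
$$
\beta_u(w_u^s-t^s)=w_u^{s-1}-t^s/w_u\ge1-t^s .
$$
Every other action with positive weight has $\beta_u\le w_u^p$, so
$$
\beta_u(w_u^s-t^s)\ge-w_u^p(t^s-w_u^s)_+\ge-c_{p,s}t^{p+s}.
$$
Summing gives $\sum_u\beta_u(w_u^s-t^s)\ge F_s(t)=0$, and hence $\gamma_s\ge t$. For $p>0$, equality holds at $z_r$ with $r=t(p/(p+s))^{1/s}$. For $p=0$, it holds in the limit $r\downarrow0$.

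Continuity follows from (6). Since $F_s(t)\ge1-mt^s$, we have $\gamma_s\ge m^{-1/s}\to1$, with equality for $p=0$. For $p>0$ and $1\le s<s'$, let $z_r$ attain $\gamma_{s'}$. The sampled width is not constant, so
$$
\gamma_s\le\Lambda_s(z_r)^{1/s}<\Lambda_{s'}(z_r)^{1/s'}=\gamma_{s'} .
$$

For $s<1$, replace the first interval of $z_r$ by $[1-B,1]$. Then $\Lambda_s\le B^{s-1}r^{-p}+r^s$. Let $B\to\infty$ and then $r\to0$. ∎

Define $s^*=1$ if $\gamma\le\gamma_1$. Otherwise, let $s^*>1$ be the unique solution of $\gamma_s=\gamma$, that is,

$$
\gamma^{-s}=1+(m-1)\,\gamma^p\,c_{p,s}. \tag{7}
$$

**Theorem 6.** Consider the moment rule of order $p$.

(a) Its exploration exponent is exactly $s^*$ in (D), and exactly $\max(2,s^*)$ in (S).

(b) In (D), if $\gamma<\gamma_1$, every instance has $R(\infty)\le4HN/(\gamma_1-\gamma)$. If $\gamma>\gamma_1$, there are arbitrarily large deterministic instances with $R(\infty)\ge e^{cN}$, where $c=c(m,p,\gamma)>0$. In particular, the threshold is

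$$
\gamma_1=\frac1m\quad(p=0),\qquad\qquad \gamma_1=\frac{2}{1+\sqrt m}\quad(p=1).
$$

*Proof.* (a) By Lemma 2(b), $\|b\|_s^s\le NH^s$ in (D). In (S),
$$
\|b\|_s^s\le NH^s+N(4H\sqrt K)^s\sum_{T\ge1}\eta_T^s .
$$
For $s>2$, this is at most $C_sNH^s(K\log(4KN/\delta))^{s/2}$.

If $s>s^*$, then $\gamma<\gamma_s$. For $s$ above the claimed exponent, Theorem 3 thus bounds $\|\Delta\|_s^s$ by a polynomial in $N$, uniformly in $n$. The upper bounds follow from $\mathbf 1\{\Delta_k\ge\varepsilon\}\le(\Delta_k/\varepsilon)^s$.

If $s<s^*$, Proposition 5 supplies a profile for Theorem 4. The resulting instances belong to both schemes, have $\tau=\infty$, and have $N=O(\log(1/\varepsilon))$. Hence the exponent is at least $s^*$.

The lower bound $2$ in (S) is the standard two-point bandit argument. From one state, each action leads to one of two states, with rewards $1$ and $0$, and both of these return immediately. In model $i\in\{1,2\}$, action $i$ reaches the rewarding state with probability $1/2+\varepsilon/\gamma$. All other actions do so with probability $1/2$ and are $\varepsilon$-mistakes. The prior intervals are $[0,1]$.

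For $s<2$, the laws of the first $J=\lfloor\varepsilon^{-s}\rfloor$ rounds have KL divergence $O(J\varepsilon^2)\to0$. Apply Pinsker's inequality to the event that action 1 is chosen at most $J/2$ times. For small $\varepsilon$, one of the models then produces at least $J/2$ mistakes with probability at least $1/3>\delta$.

(b) The upper bound is Theorem 3 with $s=1$. If $\gamma>\gamma_1$, take $s\in(1,s^*)$ in Theorem 4. This gives $R(\infty)=\Omega(\varepsilon^{1-s})$ with $N=\Theta(\log(1/\varepsilon))$. The two values of $\gamma_1$ follow from (6), since $c_{0,1}=1$ and $c_{1,1}=1/4$. ∎

The proof also gives the regret exponent in (S). With $\delta=1/n$, Hölder's inequality gives $R(n)\le n^{1-1/s}\|\Delta\|_s+H$. Choosing $\varepsilon\asymp n^{-1/s}$ in the lower bounds shows that the worst regret over instances with $O(\log n)$ states is

$$
n^{\,1-1/\max(2,s^*)+o(1)} .
$$

For $1\le s<s^*$, the lower bound extends to the full algorithm of [1], including its regularization and greedy Q-learning steps. Take $\zeta=0$, the permitted initialization $Q=\underline Q$, and uniform tie-breaking, and build the instance from $z_r$. Regularization has no effect because the transitions are known. All rewards before the top are equal, so $Q$ stays constant and greedy steps are uniform. A uniform step selects the widest interval with probability $1/m\le\rho_1(z_r)$. The expected multiplier of $Y$ therefore remains at most $\mu$, which is all the proof needs.

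### C. Other Choices of Weighting

Uniform sampling among the actions with $h_u>0$ has $\gamma_s=m^{-1/s}$. Indeed, an action of width at least $1$ has probability at least $1/m$, and $z_r$ approaches equality as $r\downarrow0$. By Theorems 3 and 4, its exponent in (D) is
$$
s_0=\frac{\log m}{\log(1/\gamma)}\qquad\text{for }\gamma\ge1/m .
$$

No fixed continuous rule improves on this to leading order. We also examine the Bates distributions that [1] proposes as an alternative to the uniform distribution.

**Proposition 7.** The following hold in both schemes.

(a) Let a rule be independent of $\gamma$ and continuous at profiles with positive widths. Its exponent is at least $(1-o(1))s_0$ as $\gamma\to1$.

(b) Suppose the improvement moment is computed by treating each Q-value as the mean of $\nu$ independent uniform draws from its interval. Then the exponent is at least $\nu$, for every $p$ and $\gamma$.

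*Proof.* (a) Label the actions so that $\rho_1(z_1)\le1/m$, and fix $\alpha\in(0,1)$. By continuity, $\rho_1(z_r)<m^{-\alpha}$ for some $r<1$. Put $s=\alpha s_0$, which tends to infinity. For $\gamma$ near $1$,
$$
\Lambda_s(z_r)\le\rho_1(z_r)+r^s<m^{-\alpha}=\gamma^s ,
$$
so Theorem 4 applies.

(b) Use the profile $([1-B,1],[0,r],\dots,[0,r])$, at which the rule is continuous. The first action improves by at most $1$, and it improves only if every draw is within $\nu$ of the upper endpoint. Its weight is therefore at most $(\nu/B)^\nu$. The other weights equal $c'r^p$ for a constant $c'>0$. Thus
$$
\Lambda_s\le\frac{\nu^\nu B^{s-\nu}}{c'r^p}+r^s .
$$
For $s<\nu$ this can be made arbitrarily small, so Theorem 4 applies. ∎

Part (a) covers, for example, the Thompson-type rule that draws independently and uniformly from each interval and plays the largest draw.

## IV. PRACTICAL ALGORITHM: HIGHER IMPROVEMENT MOMENTS

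Proposition 7 shows that a continuous weighting must depend on the discount factor. It is enough to change the power in (2). Let $\omega>0$ solve

$$
\omega e^\omega=(m-1)/e .
$$

Then $\omega\le\log m$, and $\omega H$ is the critical order.

**Proposition 8.** For every $p>0$, we have $\gamma_1\ge1-\omega/p$. Now let $p=yH$ for a fixed $y>0$. If $y>\omega$, then $s^*=1$ for every $\gamma$. If $y<\omega$, then $s^*\to\infty$ as $\gamma\to1$.

*Proof.* The first claim is trivial for $p\le\omega$. Otherwise, put $t=1-\omega/p$. Since $c_{p,1}=p^{-1}(p/(p+1))^{p+1}\le1/(ep)$,
$$
(m-1)c_{p,1}t^{p+1}\le\frac{(m-1)e^{-\omega}}{ep}=\frac\omega p=1-t .
$$
Thus $F_1(t)\ge0$ and $\gamma_1\ge t$.

For $p=yH$, we have $\gamma=1-y/p$, which settles the case $y>\omega$. For fixed $s\ge1$, we have $p\,c_{p,s}\to s/e$ as $\gamma\to1$, and so
$$
pF_s(\gamma)\to s\big(y-(m-1)e^{-1-y}\big).
$$
This limit is negative when $y<\omega$. Hence eventually $\gamma>\gamma_s$ and $s^*>s$. ∎

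The resulting algorithm is as follows.

> **Algorithm 1.** Choose $p\ge2\omega H$. At every step:
> 1. Compute the Q-bounds (1).
> 2. If the gap is zero, play an action maximizing $\underline Q$. Otherwise, sample an action with weights (2).
> 3. Update the model set as in Assumption 1.

The usual analysis of optimistic action selection bounds the regret by $\langle b\rangle+H|\mathcal X|$. The next result shows that Algorithm 1 loses at most a factor of two against this bound.

**Theorem 9.** Every moment rule with $\gamma<\gamma_1$ satisfies

$$
\langle\Delta\rangle\le\frac{1-\gamma}{\gamma_1-\gamma}\big(\langle b\rangle+H|\mathcal X|\big). \tag{8}
$$

In (D), Algorithm 1 has $R(\infty)\le4HN$. In (S), with $n\ge2$ and $\delta=1/n$, it has

$$
R(n)=O\Big(\sqrt{KHNn}\,\log(Nn)+KH^2N\log^2(Nn)\Big), \tag{9}
$$

with an absolute implied constant.

*Proof.* **The cost of sampling.** Put $t=\gamma_1$ and $a=(1-t)/(t-\gamma)$, so that $1+a\gamma=(1+a)t$. We claim that every profile satisfies
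$$
\sum_u\beta_u\big[a(w_u-\gamma)-(1-h_u)\big]\ge0. \tag{10}
$$
An action with $h_u=1$ contributes
$$
a(1-\gamma/w_u)\ge a(1-\gamma)=(1+a)(1-t).
$$
For any other action with $h_u>0$, the bracket is at least $(1+a)(h_u-t)$, and $\beta_u\le h_u^p$. Its contribution is therefore at least $-(1+a)c_{p,1}t^{p+1}$. The total is at least $(1+a)F_1(t)=0$, proving (10).

Let $e_k=\bar V_k(x_k)-\bar Q_k(x_k,u_k)$. By (10),
$$
\mathbb E[e_k\mid\mathcal F_k]\le a\,\mathbb E[d_k-\gamma W_k(x_k)\mid\mathcal F_k].
$$
This also holds when the gap is zero, since then $e_k=0$. Lemma 2(a) gives $\langle e\rangle\le a(\langle b\rangle+H|\mathcal X|)$.

Put $G_k=\bar V_k-V^*$. For $k<\tau$, (4) gives $\bar Q_k-Q^*\le b_k+MG_k$ at the visited pair. Hence
$$
\Delta_k\le e_k+b_k+MG_k(x_k,u_k)-G_k(x_k).
$$
Applying Lemma 2(a) to $G_k$ gives $\langle\Delta\rangle\le(1+a)(\langle b\rangle+H|\mathcal X|)$, which is (8).

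For Algorithm 1, Proposition 8 gives $\gamma_1-\gamma\ge1/(2H)$, so the factor in (8) is at most $2$. In (D), $\langle b\rangle\le HN$, and the stated bound follows.

**Stochastic transitions.** We use the total-variance method of [7], [8]. Let $S=N(1+\log n)\log(4KNn^3)$. This bounds the sum of $\eta_T^2$ over all repeat visits in the first $n$ steps.

Lemma 2(b) gives $\|b\|_2\le5H\sqrt{KS}$. Since $\gamma_2\ge\gamma_1$, Theorem 3 and (5) give $\|W^+\|_2\le13H^2\sqrt{KS}$.

Both $\bar V_k$ and $\underline V_k$ are within $W_k$ of $V^*$ pointwise. Their standard deviations are therefore at most $\sigma_k(V^*)+(M(W_k^2))^{1/2}$. Lemma 2(b) and Cauchy–Schwarz yield
$$
\langle b\rangle\le HN+8KHS+8\sqrt{KS}\,\big(\|\sigma(V^*)\|_2+\|W^+\|_2\big).
$$

Next, $V^*(x_k)-MV^*(x_k,u_k)\le1+\Delta_k$, and both terms on the left lie in $[0,H]$. Thus $V^*(x_k)^2-(MV^*)^2\le2H(1+\Delta_k)$. Telescoping $V^*(x_{k+1})^2-V^*(x_k)^2$ gives
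$$
\|\sigma(V^*)\|_2^2\le H^2+2H(n+\langle\Delta\rangle).
$$

Substituting these bounds in (8),
$$
\langle\Delta\rangle=O\Big(\sqrt{KHS\,(n+\langle\Delta\rangle)}+KH^2S\Big).
$$
Solving gives $\langle\Delta\rangle=O(\sqrt{KHSn}+KH^2S)$. Finally, $R(n)\le\langle\Delta\rangle+\delta nH$ and $S=O(N\log^2(Nn))$, which proves (9). ∎

He, Zhou and Gu [8] measure regret by $\sum_{k<n}\sum_{j\ge0}\gamma^j\mathbb E\Delta_{k+j}$, which differs from $HR(n)$ by at most $H^3$. In their parameter range, they prove a minimax lower bound of order $\sqrt{H^3Nn}$, using MDPs with two successors per pair. For bounded $K$, the leading term of (9) is therefore minimax optimal up to logarithms.

## V. RESULTS FOR THE BENCHMARK PARAMETERS

The table evaluates our formulas at the discount factors used in [1], with the standard action counts of the three environments.

| Parameters of | $m$ | $\gamma$ | $\gamma_1$ for $p=1$ | $s^*$ for $p=0$ | $s^*$ for $p=1$ | $\lceil2\omega H\rceil$ |
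|---|---|---|---|---|---|---|
| Frozen Lake | 4 | 0.95 | 0.667 | 27.0 | 23.8 | 25 |
| Cartpole | 2 | 0.97 | 0.828 | 22.8 | 19.1 | 19 |
| Taxi | 6 | 0.98 | 0.580 | 88.7 | 85.2 | 82 |

All three settings lie well above the critical discount. The moment order in the last column lowers the exponent to $1$ in (D) and to $2$ in (S). These exponents are worst cases over all BMDPs with the given $m$ and $\gamma$, so they do not conflict with the good performance reported in [1] on particular environments. We have run no simulations.

## VI. CONCLUSIONS AND FUTURE WORK

The efficiency of sampling from Q-bounds is decided by the moment (3) of the sampled interval width. For improvement weights, this gives the exact exponent (7), and for expected improvement it gives the critical discount $2/(1+\sqrt m)$. A moment of order $2\omega/(1-\gamma)$ removes the exponential cost while keeping a positive probability on every action that can still improve.

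Our upper bounds concern the exploring policy alone, with the bounds of Assumption 1 recomputed at every step. They do not cover the KL-regularized bounds of [1], which need not enclose $Q^*$. The total regret at $\gamma=\gamma_1$ remains open, as does the need for the factor $\sqrt K$ in (9).
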